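\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newcommand{\intr}{\mathrm{int}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{On stability of spectral R\'{e}nyi optimization paths:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
This paper gives a short proof of the theorem of Takabatake and Yano that gradient descent for the spectral $\alpha$-R\'{e}nyi divergence is stable under a frequency-domain outlier of arbitrary size. We differentiate the iterates with respect to the size $z$ of the outlier. The chain rule shows that the derivative is $O(n^{-1}(1+z)^{-2})$ for a series of length $n$, and one integration finishes the proof. The argument works under the original assumptions and gives the sharp rate $1/n$. It also covers non-convex parameter spaces, which the statement of the theorem allows but its original proof does not treat.

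\section{Introduction}

Parametric spectral densities are commonly fitted to a periodogram by the method of \citet{Whittle1953}, that is, by minimizing the Itakura--Saito divergence. A periodic component left in the data produces a spike in the periodogram, and one large spike can dominate such a fit. One remedy is to clip the score \citep{GillbergGustafsson2026}. Another is to use the spectral $\alpha$-R\'{e}nyi divergence \citep{Vajda1989}, whose insensitivity to peaks goes back to \citet{ZhangTaniguchi1995}.

\citet{TakabatakeYano2023} showed that this insensitivity is shared by the algorithm that computes the estimate. Their main result (Theorem 3 there) says that the effect of an outlier on each gradient descent iterate vanishes as the length $n$ of the series grows, uniformly in the size and the frequency of the outlier. Their proof compares the clean path with the contaminated one. It treats the first step separately. At each later step it applies Taylor's theorem between the two iterates, splits the difference of the gradients into two sums and a remainder, and estimates the three pieces.

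The aim of this paper is to replace that comparison by one application of the chain rule. We regard each iterate as a curve parametrized by the outlier size $z\in[0,\infty)$ and show that the whole curve has length $O(1/n)$. This gives (i) a proof that consists of two partial derivatives and one linear recursion, (ii) an explicit finite-sample bound, and (iii) the theorem for parameter spaces of any shape.

Let us relate this to earlier techniques. The standard way to compare two gradient descent paths is the growth recursion of \citet{Hardtetal2016}; see also Theorem 3 of \citet{Schioppaetal2023}. It needs a Lipschitz gradient. The assumptions of the theorem only bound the Hessian, and the passage from one to the other, like the Taylor expansion above, uses a segment that may leave the parameter space. We show by an example that the conclusion can fail if only the two compared paths are known to stay in the interior of that space.

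Differentiating through the iterations is also a known device. It is used for hyperparameters by \citet{Maclaurinetal2015} and for data weights by \citet{Chenetal2021}, and the recursion for the derivative appears as Theorem 2 of \citet{Schioppaetal2023}. Integrating such a derivative along a family of trajectories is familiar from contraction analysis \citep{LohmillerSlotine1998}. The Hessian bound that we use is noted in Remark 1 of \citet{TakabatakeYano2023}, and we rederive it. What we add is a bound on the derivative in $z$ that is both uniform in the parameter and integrable over $[0,\infty)$. It lets this infinitesimal device control arbitrarily large outliers.

Section \ref{sec:renyi} fixes the notation. Section \ref{sec:paths} states the stability theorem (Theorem \ref{thm:main}) and the example (Proposition \ref{prop:example}), and Section \ref{sec:discussion} comments on the scope of the bound. The proofs are in the appendices and use only calculus.

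\section{Spectral R\'{e}nyi divergence}\label{sec:renyi}

This section recalls the setting of \citet{TakabatakeYano2023}. Fix $\alpha\in(0,1)$. Let $\{S_{\theta}:\theta\in\Theta\}$ be a family of spectral densities on $[-\pi,\pi]$, where $\Theta\subset\mathbb{R}^{d}$ is compact and its interior $\intr(\Theta)$ is not empty. Denote the $n$ Fourier frequencies by
\[
\Omega_{n}:=\{2\pi t/n : t=-\lceil n/2\rceil+1,\ldots,\lfloor n/2\rfloor\},
\]
and let $\tilde{I}_{n}\ge 0$ be a pilot estimate of the spectral density, for example the periodogram. The objective function is the discrete spectral R\'{e}nyi divergence
\begin{align*}
D^{(n)}_{\alpha}[\,\tilde{I}_{n}:S_{\theta}\,]
:=\frac{1}{(1-\alpha)n}\sum_{\omega\in\Omega_{n}}
\Big[&\log\{\alpha S_{\theta}(\omega)+(1-\alpha)\tilde{I}_{n}(\omega)\}\\
&-\alpha\log S_{\theta}(\omega)-(1-\alpha)\log\tilde{I}_{n}(\omega)\Big].
\end{align*}
The last term does not involve $\theta$ and may be dropped where the pilot vanishes. With $r:=(1-\alpha)/\alpha$, the negative gradient in $\theta$ is
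\begin{align}
\mathcal{G}_{\alpha}(\theta\,;\tilde{I}_{n})
=\frac{1}{(1-\alpha)n}\sum_{\omega\in\Omega_{n}}\psi_{\omega}(\theta,\tilde{I}_{n}(\omega)),
\label{eq:gradient}
\end{align}
where, for $x\ge 0$,
\begin{align}
\psi_{\omega}(\theta,x)
:=\left\{\alpha-\frac{S_{\theta}(\omega)}{S_{\theta}(\omega)+rx}\right\}\nabla_{\theta}\log S_{\theta}(\omega).
\label{eq:psi}
\end{align}

An outlier of size $z\ge 0$ at $\omega^{*}\in\Omega_{n}$ changes the pilot into
\[
\tilde{I}^{z,\omega^{*}}_{n}(\omega):=\tilde{I}_{n}(\omega)+z\,\mathbf{1}\{\omega=\pm\omega^{*}\}.
\]
Thus at most two ordinates depend on $z$, and $z=0$ gives the clean pilot.

\section{Optimization paths}\label{sec:paths}

We first state the stability theorem. We then explain why its proof should follow all the outlier sizes between $0$ and $z$.

\subsection{Stable optimization path}

Fix step sizes $\gamma_{1},\gamma_{2},\ldots>0$ and an initial value $\theta^{(0)}\in\intr(\Theta)$. For a pilot $I$, put $\hat{\theta}^{(0)}_{\alpha}[I]:=\theta^{(0)}$ and
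\begin{align}
\hat{\theta}^{(m)}_{\alpha}[I]
:=\hat{\theta}^{(m-1)}_{\alpha}[I]+\gamma_{m}\,\mathcal{G}_{\alpha}(\hat{\theta}^{(m-1)}_{\alpha}[I]\,;I),
\qquad m\ge 1.
\label{eq:update}
\end{align}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\op}$ for the operator norm. The two assumptions below are those of \citet{TakabatakeYano2023}.

\begin{assumption}\label{ass:model}
The map $\theta\mapsto S_{\theta}(\omega)$ is of class $C^{2}$ on $\intr(\Theta)$ for every $\omega\in(0,\pi)$. There is $U_{1}<\infty$ such that
\[
\max\left\{\|\nabla_{\theta}S_{\theta}(\omega)\|,\;
\|\nabla_{\theta}\log S_{\theta}(\omega)\|,\;
\frac{\|\nabla_{\theta}\log S_{\theta}(\omega)\|}{S_{\theta}(\omega)}\right\}\le U_{1}
\]
for all $\theta\in\intr(\Theta)$ and $\omega\in[-\pi,\pi]$. Further, $U_{2}:=\limsup_{n\to\infty}U_{2,n}<\infty$, where
\[
U_{2,n}:=\sup_{\theta\in\intr(\Theta)}\frac{1}{n}\sum_{\omega\in\Omega_{n}}\|\nabla^{2}_{\theta}\log S_{\theta}(\omega)\|_{\op}.
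\]
\end{assumption}

As in the original statement, these bounds presuppose that $\log S_{\theta}(\omega)$ is finite and twice differentiable in $\theta$ also at the frequencies $0$ and $\pi$.

\begin{assumption}\label{ass:path}
We have $\hat{\theta}^{(m)}_{\alpha}[\tilde{I}^{z,\omega^{*}}_{n}]\in\intr(\Theta)$ for all $z\ge 0$, $\omega^{*}\in\Omega_{n}$, and $m\in\mathbb{N}$.
\end{assumption}

To state the result, put
\[
\Gamma_{m}:=\sum_{k=1}^{m}\gamma_{k},\qquad
L_{n}:=\frac{U_{1}^{2}+U_{2,n}}{1-\alpha},\qquad
C_{m,n}:=\frac{2U_{1}}{1-\alpha}\,\Gamma_{m}\,e^{L_{n}\Gamma_{m}}.
\]

\begin{theorem}[Stability of the optimization path]\label{thm:main}
Let the step sizes be arbitrary, and let Assumptions \ref{ass:model} and \ref{ass:path} hold. For every $m\in\mathbb{N}$ and every $n$ with $U_{2,n}<\infty$, we have
\begin{align}
\sup_{z\ge 0,\,\omega^{*}\in\Omega_{n}}
\left\|\hat{\theta}^{(m)}_{\alpha}[\tilde{I}^{z,\omega^{*}}_{n}]-\hat{\theta}^{(m)}_{\alpha}[\tilde{I}_{n}]\right\|
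\le\frac{C_{m,n}}{n}.
\label{eq:main}
\end{align}
In particular, for every $m$, the left-hand side tends to $0$ almost surely as $n\to\infty$.
\end{theorem}

The last assertion is Theorem 3 of \citet{TakabatakeYano2023}. Appendix \ref{app:main} contains the proof, which differentiates \eqref{eq:update} in $z$ and integrates the resulting bound.

\begin{remark}(Sharpness in $n$)
Take $S_{\theta}\equiv e^{\theta}$, $\theta^{(0)}=0$, $\tilde{I}_{n}\equiv 1$, and $\omega^{*}=0$. Here $|\mathcal{G}_{\alpha}|\le 1/(1-\alpha)$, so both assumptions hold if the step sizes are summable and $\Theta$ is a sufficiently long interval centered at $0$. The clean path stays at $0$, while the first contaminated iterate tends to $\gamma_{1}\alpha/\{(1-\alpha)n\}$ as $z\to\infty$. Hence the order $1/n$ cannot be improved.
\end{remark}

\begin{remark}(Itakura--Saito divergence)
The proof rests on the decay of $\partial_{x}\psi_{\omega}$ like $x^{-2}$. For the Itakura--Saito divergence, the summand of the negative gradient is $\{x/S_{\theta}(\omega)-1\}\nabla_{\theta}\log S_{\theta}(\omega)$, whose derivative in $x$ does not depend on $x$. The first iterate then moves at constant speed as $z$ grows. This is the first-step instability in Proposition 3 of \citet{TakabatakeYano2023}.
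\end{remark}

\subsection{Unstable optimization path when only two outlier sizes are controlled}

If $\Theta$ is convex, the two derivative bounds in Appendix \ref{app:main} can also be integrated separately, one in $\theta$ and one in $x$, and inserted into a recursion of the type used by \citet{Hardtetal2016}. Such an argument, like the original proof, invokes Assumption \ref{ass:path} only for the two paths being compared. The next proposition shows that this information is insufficient for general $\Theta$. It is not needed for Theorem \ref{thm:main}.

\begin{proposition}\label{prop:example}
Let $\alpha=1/2$. There are a model satisfying Assumption \ref{ass:model}, an initial value, step sizes, pilots $\tilde{I}_{n}>0$, and sizes $z_{n}>0$ such that all iterates for $\tilde{I}_{n}$ and for $\tilde{I}^{z_{n},0}_{n}$ lie in $\intr(\Theta)$, and yet
\[
\lim_{n\to\infty}\left\|\hat{\theta}^{(2)}_{\alpha}[\tilde{I}^{z_{n},0}_{n}]-\hat{\theta}^{(2)}_{\alpha}[\tilde{I}_{n}]\right\|>0.
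\]
\end{proposition}

The construction is in Appendix \ref{app:example}. Assumption \ref{ass:path} excludes this behavior because it covers the intermediate sizes as well. It thereby supplies a curve in $\intr(\Theta)$ from the clean iterate to the contaminated one, and our proof integrates along that curve.

\section{Discussions}\label{sec:discussion}

We close with two comments on the scope of \eqref{eq:main}.

The first concerns the data. The bound holds for each realization that satisfies Assumption \ref{ass:path}, and its constant does not involve the pilot. No distributional property of the time series enters.

The second concerns the number of iterations. The bound still tends to zero when $m=m_{n}$ grows with $n$, provided that $L_{n}\Gamma_{m_{n}}\le c\log n$ for some $c<1$. It gives no information on the limit $m\to\infty$ for fixed $n$. Stability of the limit points would call for further conditions on the objective function.

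\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $h(x):=rx/(1+rx)$ for $x\ge 0$. Then $h(0)=0$, $h<1$, and $h'(x)=r/(1+rx)^{2}$ is decreasing.

\medskip
\noindent\textbf{Step 1}: We bound the two partial derivatives of $\psi_{\omega}$ on $\intr(\Theta)\times[0,\infty)$. Write $S=S_{\theta}(\omega)$, $g=\nabla_{\theta}\log S$, and $w=S/(S+rx)\in(0,1]$, so that $\psi_{\omega}=(\alpha-w)g$. Since $\nabla_{\theta}w=w(1-w)g$ and $Sg=\nabla_{\theta}S$, we have
\[
\partial_{\theta}\psi_{\omega}=(\alpha-w)\nabla^{2}_{\theta}\log S-w(1-w)gg^{\top},
\qquad
\partial_{x}\psi_{\omega}=\frac{r\,\nabla_{\theta}S}{(S+rx)^{2}}.
\]
Let $s:=\min\{1,S\}$. Then $S+rx\ge s(1+rx)$. Also $\|\nabla_{\theta}S\|\le U_{1}s^{2}$, because Assumption \ref{ass:model} bounds both $\|\nabla_{\theta}S\|$ and $\|\nabla_{\theta}S\|/S^{2}$ by $U_{1}$. Therefore
\begin{align}
\|\partial_{\theta}\psi_{\omega}\|_{\op}\le\|\nabla^{2}_{\theta}\log S\|_{\op}+U_{1}^{2},
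\qquad
\|\partial_{x}\psi_{\omega}\|\le U_{1}h'(x).
\label{eq:partials}
\end{align}

\medskip
\noindent\textbf{Step 2}: Fix $n$ and $\omega^{*}$, and put $\theta_{m}(z):=\hat{\theta}^{(m)}_{\alpha}[\tilde{I}^{z,\omega^{*}}_{n}]$. These curves lie in $\intr(\Theta)$ by Assumption \ref{ass:path}, and $\theta_{0}$ is constant. So the chain rule, applied successively to \eqref{eq:update}, shows that each $\theta_{m}$ is differentiable, with
\[
\theta_{m}'=\theta_{m-1}'+\frac{\gamma_{m}}{(1-\alpha)n}\sum_{\omega\in\Omega_{n}}
\Big[(\partial_{\theta}\psi_{\omega})\,\theta_{m-1}'+\mathbf{1}\{\omega=\pm\omega^{*}\}\,\partial_{x}\psi_{\omega}\Big].
\]
The partial derivatives are evaluated at $\theta=\theta_{m-1}(z)$ and $x=\tilde{I}^{z,\omega^{*}}_{n}(\omega)$. The indicator is nonzero for at most two frequencies, and for these $x\ge z$. Hence \eqref{eq:partials} gives
\[
\|\theta_{m}'(z)\|\le(1+\gamma_{m}L_{n})\|\theta_{m-1}'(z)\|+\gamma_{m}\frac{2U_{1}h'(z)}{(1-\alpha)n}.
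\]
Starting from $\theta_{0}'=0$, we obtain
\[
\|\theta_{m}'(z)\|
\le\frac{2U_{1}h'(z)}{(1-\alpha)n}\sum_{k=1}^{m}\gamma_{k}\prod_{j=k+1}^{m}(1+\gamma_{j}L_{n})
\le\frac{C_{m,n}}{n}\,h'(z).
\]
The mean value inequality on $[0,z]$ now yields
\[
\|\theta_{m}(z)-\theta_{m}(0)\|\le\frac{C_{m,n}}{n}\,h(z)\le\frac{C_{m,n}}{n},
\]
which is \eqref{eq:main}. Since $U_{2}<\infty$, the nonrandom constant $C_{m,n}$ is bounded for fixed $m$ and all large $n$, and the last assertion follows.
\qed

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

Let $\Theta:=[-2,0]^{2}\cup[0,2]^{2}$. Its interior consists of the two open squares and omits the origin. With $v:=(1,1)^{\top}$, define the white noise model
\[
S_{\theta}(\omega):=
\begin{cases}
\exp(v^{\top}\theta), & \theta\in[-2,0]^{2},\\
1, & \theta\in[0,2]^{2}.
\end{cases}
\]
We have $e^{-4}\le S_{\theta}\le 1$, and $\nabla_{\theta}\log S_{\theta}$ equals $v$ on the first open square and $0$ on the second. So Assumption \ref{ass:model} holds. For $\alpha=1/2$ and $t\in(-2,0)$, equations \eqref{eq:gradient} and \eqref{eq:psi} become
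\begin{align}
\mathcal{G}_{1/2}(tv\,;I)=\frac{1}{n}\sum_{\omega\in\Omega_{n}}\frac{I(\omega)-e^{2t}}{I(\omega)+e^{2t}}\,v.
\label{eq:example}
\end{align}
Take $\theta^{(0)}=-v$, $\gamma_{1}=2$, and $\gamma_{k}=1$ for $k\ge 2$. Let $\tilde{I}_{n}\equiv e^{2t_{n}}$, where
\[
\tanh(t_{n}+1)=\frac{1}{2}-\frac{1}{4n}.
\]
Then $t_{n}\in(-1,0)$, $e^{2t_{n}}<3e^{-2}$, and $t_{n}\to t_{\infty}:=\frac{1}{2}\log 3-1<0$.

For the clean pilot, the right-hand side of \eqref{eq:example} is $\tanh(t_{n}-t)\,v$. The first iterate is therefore $-v/(2n)$. Each later step replaces $t$ by $t+\tanh(t_{n}-t)$, which lies between $t$ and $t_{n}$. Thus the clean path remains in the first open square, and its second iterate tends to $\tanh(t_{\infty})\,v\ne 0$.

Now contaminate the frequency $0$ with $z_{n}:=7e^{-2}-e^{2t_{n}}>0$. At $t=-1$, the fraction in \eqref{eq:example} for this frequency becomes $3/4$. The first iterate is
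\[
\left[-1+2\left\{\frac{n-1}{n}\left(\frac{1}{2}-\frac{1}{4n}\right)+\frac{3}{4n}\right\}\right]v=\frac{v}{2n^{2}}.
\]
This point is in the second open square, where the gradient vanishes, so the path stays there. The distance between the two second iterates hence tends to $\sqrt{2}\,|\tanh(t_{\infty})|>0$.
\qed

\medskip
In this example the first iterate equals the origin for some $z\in(0,z_{n})$. Assumption \ref{ass:path} therefore fails, in agreement with Theorem \ref{thm:main}.

\end{document}
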